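# True DQBFs Have No Optimal Certificate Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certifying solver for dependency quantified Boolean formulas (DQBFs) supports the answer "true" with evidence that an independent program can check. We prove, without any complexity assumption, that no certificate format can serve all solvers at polynomial overhead. For every sound polynomial-time checker there is a polynomial-time constructible family of true DQBFs whose shortest certificates are superpolynomial infinitely often. All but three existential variables of these formulas are defined by gates.

The bound can be raised to $2^{r(n)}$ for every polynomial-time computable monotone $r(n)<n$ that falls below $\log n$ after a fixed number of iterations. The proof applies to every NEXP-hard set, so no such set has an optimal proof system. The corresponding theorem for coNEXP-hard sets dates from 1999.

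Two oracle constructions show that relativizing arguments can go little further. They cannot reach a bound of $2^{n^\varepsilon}$, and they cannot compute a stronger format from a given one.

## 1 Introduction

A SAT solver that reports "satisfiable" can justify its answer with a satisfying assignment. The assignment is short and easy to check, however the solver found it. Thus a single format for positive answers serves every present and future SAT solver.

Dependency quantified Boolean formulas (DQBFs) are an exponentially more succinct relative of SAT, and their truth problem is NEXP-complete [22]. The counterpart of a satisfying assignment is a family of Skolem functions. The solver Pedant of Reichl, Slivovsky and Szeider [23] builds these functions from propositional definitions and outputs them at little extra cost. They are then validated by a syntactic test and calls to a SAT solver.

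One would like every DQBF solver to be certifying in this sense, if necessary with a richer format than Skolem circuits. The run of a correct solver is itself a certificate of a kind. So it would suffice to have an *optimal proof system* for true DQBFs, that is, one whose proofs are at most polynomially longer than those of any other system.

The existence of optimal proof systems is open for propositional tautologies [18] and for QBF [24]. Messner [20] ruled them out for sets that are hard for superpolynomial *co*-nondeterministic time, and hence for false DQBFs. According to Egidy [8], these are still essentially the only sets known to have no optimal proof system. True DQBFs are not known to be among them. The nondeterministic time hierarchy does not settle the matter either, because the true formulas it provides might be hard for all formats at once.

We show the following.

- No NEXP-hard set has an optimal proof system (Corollary 1). Besides true DQBFs, this covers the satisfiable formulas of effectively propositional logic [19] and of bit-vector logic with binary-encoded widths [15].
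- For every checker there is a polynomial-time constructible family of true DQBFs that infinitely often needs certificates longer than $2^{r(n)}$ (Theorem 2). Here $r(n)<n$ is any monotone polynomial-time function with an iterate that is eventually at most $\log n$. Such bounds can exceed half-exponential growth.
- Three existential variables without definitions suffice. Reducing this number to two would separate NP from PSPACE (Corollary 3).
- If all iterates of $r$ eventually stay above $\log n$, then relative to some oracle one format for a NEXP-complete set simulates all others with overhead $O(2^{r(\mathrm{poly}(n))})$ (Theorem 3). Relative to another oracle, no algorithm turns every format for this set into a stronger one (Theorem 4).

The usual diagonal formula says "I have no certificate of length $\ell$". It is useless here, since the DQBF encoding of a search through $2^\ell$ candidates is longer than $\ell$. We use two formulas of very different sizes instead. The large one says that the small one has no short certificate. The small one says that the large one *does* have a short certificate, and a DQBF can express this existential claim succinctly. Longer cycles of formulas give the stronger bounds.

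Section 2 fixes notation. Section 3 proves the lower bounds, and Section 4 constructs the oracles. Sections 5 and 6 discuss earlier work and open questions.

## 2 Preliminaries

Logarithms are to base two, and $f^{(k)}$ is the $k$-th iterate of $f$. Hardness refers to polynomial-time many-one reductions.

**Dependency Quantified Boolean Formulas.** A DQBF has the form $\forall U\,\exists y_1(D_1)\dots\exists y_k(D_k).\,\varphi$, where $D_i\subseteq U$ and $\varphi$ is a CNF. A *model* assigns to each $y_i$ a Boolean function of $D_i$ such that substituting these functions makes $\varphi$ valid. A DQBF is *true* if it has a model.

The class $\mathcal D_k$ is obtained by the Tseitin transformation. Take a prefix with at most $k$ existential variables and a circuit over its variables. For each gate, add an existential variable with dependency set $U$ and clauses that define it. Finally, assert the output gate. Truth in $\mathcal D_0$ is circuit validity. Fung and Tan [10] showed that truth is coNP-complete in $\mathcal D_1$, PSPACE-complete in $\mathcal D_2$, and NEXP-complete in $\mathcal D_3$.

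**Checkers.** A *checker* for a set $L$ is a deterministic polynomial-time algorithm $V$ that accepts a pair $(x,\pi)$ only if $x\in L$. We then call $\pi$ a *certificate* for $x$. Let $s_V(x)$ be the length of a shortest certificate, or $\infty$ if there is none. The checker is *complete* if every $x\in L$ has a certificate.

We say that $V$ *simulates* $W$ if $s_V(x)$ is bounded by a polynomial in $|x|+s_W(x)$. A complete checker is *optimal* if it simulates all complete checkers for $L$. Complete checkers are another presentation of Cook–Reckhow proof systems [7], with the same notion of optimality.

An *easy family* in $L$ is a sequence $(\mathcal F_n)$ of finite subsets of $L$ such that $\mathcal F_n$ can be listed in time polynomial in $n$. We write $s_V(\mathcal F_n)$ for the maximum of $s_V$ on $\mathcal F_n$, or $0$ if $\mathcal F_n$ is empty.

**Encoding Computations.** We identify machines with their descriptions. The set
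$$K=\{(M,z,1^n)\mid \text{the nondeterministic machine } M \text{ accepts } z \text{ within } 2^n \text{ steps}\}$$
is NEXP-complete. For a NEXP-hard set $L$, fix a reduction from $K$ to $L$ and write $[M,z,n]$ for its value on $(M,z,1^n)$. When $L$ is the set of true DQBFs, we choose a reduction with values in $\mathcal D_3$. We also add unused universal variables so that $[M,z,n]$ has length at least $n$.

**Rates.** A *rate* is a nondecreasing function $r:\mathbb N\to\mathbb N$ with $r(0)=0$ and $r(n)<n$ for $n>0$. It is *efficient* if it is computable in polynomial time on binary inputs.

## 3 Hard Formulas by Mutual Reference

We begin with two formulas, which are enough to refute optimality for DQBF. We then lengthen the cycle to obtain the general bound.

### 3.1 A Two-Formula Construction

Fix a checker $V$ for true DQBFs.

**Lemma 1.** *There are formulas $\Phi_m\in\mathcal D_0$, computable in time $2^{O(m)}$, and $\Psi_m\in\mathcal D_3$, computable in time polynomial in $m$, such that for all large $m$,*
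$$\Phi_m \text{ is true}\iff s_V(\Psi_m)>2^m,\qquad \Psi_m \text{ is true}\iff s_V(\Phi_m)\le 2^{m^2}.$$

*Proof.* For a machine $N$, let $\Psi^N_m=[N,(N,1^m),m^3]$. Build a circuit whose inputs range over the strings $\pi$ of length at most $2^m$ and which outputs $1$ exactly if $V$ rejects $(\Psi^N_m,\pi)$. Let $\Phi^N_m\in\mathcal D_0$ state that this circuit is valid. For fixed $N$, the construction takes time $2^{O(m)}$.

Let $M$ be the following machine. On input $(N,1^m)$ it constructs $\Phi^N_m$, guesses a string $\pi$ of length at most $2^{m^2}$, and accepts if $V$ accepts $(\Phi^N_m,\pi)$. On input $(M,1^m)$ it takes $2^{O(m^2)}$ steps, which is at most $2^{m^3}$ for large $m$. Hence $\Phi_m=\Phi^M_m$ and $\Psi_m=\Psi^M_m$ are as required. ∎

**Theorem 1.** *For every checker $V$ for true DQBFs, at least one of the following holds.*

*(a) There is an easy family of true formulas in $\mathcal D_0$ with $s_V(\mathcal F_n)>n^{\log n}$ for infinitely many $n$.*

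*(b) There is an easy family of true formulas in $\mathcal D_3$ with $s_V(\mathcal F_n)>2^n$ for all large $n$.*

*Proof.* Let $m$ be large, and suppose that $\Phi_m$ is false. Then $\Psi_m$ has a certificate and is therefore true. Hence $\Phi_m$ has a certificate and is true, a contradiction. So $\Phi_m$ is true, and $s_V(\Psi_m)>2^m$.

Suppose that $s_V(\Phi_m)>2^{m^2}$ for infinitely many $m$. Then (a) holds with $\mathcal F_{2^m}=\{\Phi_m\}$ for large $m$ and all other sets empty. Otherwise $\Psi_m$ is true for all large $m$, and (b) holds with $\mathcal F_m=\{\Psi_m\}$ for these $m$. ∎

### 3.2 Longer Cycles

Let $L$ be any NEXP-hard set and $V$ a checker for $L$. Fix an efficient rate $r$ and a number $k\ge1$ with $r^{(k)}(n)\le\log n$ for all large $n$. For $m\ge 1$ define
$$n_0=2^m,\qquad n_{j+1}=\max\{r(n_j),m\}\quad(0\le j<k).$$
We write $n_j(m)$ when the dependence on $m$ matters. These numbers lie between $m$ and $2^m$ and are computable in time polynomial in $m$. Induction gives $n_j=\max\{r^{(j)}(2^m),m\}$, so $n_k=m$ for large $m$.

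**Lemma 2.** *There are strings $x_0(m),\dots,x_k(m)$, with $x_j(m)$ computable in time polynomial in $n_j$, such that for all large $m$,*
$$x_0(m)\in L\iff s_V(x_k(m))>2^m,\tag{1}$$
$$x_{j+1}(m)\in L\iff s_V(x_j(m))\le 2^{n_{j+1}}\qquad(0\le j<k).\tag{2}$$

*Proof.* For a machine $N$, let $x^N_j(m)=[N,(N,1^m,j),n_j^2]$. For fixed $N$, this string is computable in time polynomial in $n_j$, and thus in time $2^{O(m)}$. Define a machine $M$ as follows.

- On input $(N,1^m,0)$, it runs $V$ on $(x^N_k(m),\pi)$ for all $\pi$ of length at most $2^m$. It accepts if all runs reject.
- On input $(N,1^m,j+1)$, it guesses a string $\pi$ of length at most $2^{n_{j+1}}$. It accepts if $V$ accepts $(x^N_j(m),\pi)$.

For $N=M$, the first case takes $2^{O(n_0)}$ steps. The second takes $2^{O(n_{j+1})}$ steps, because $n_{j+1}\ge m$. So for large $m$, the machine halts on $(M,1^m,j)$ within $2^{n_j^2}$ steps. Put $x_j(m)=x^M_j(m)$. ∎

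**Lemma 3.** *For all large $m$, we have $x_0(m)\in L$ and $s_V(x_k(m))>2^m$.*

*Proof.* By (2), if $x_{j+1}(m)\in L$, then $x_j(m)$ has a certificate and so belongs to $L$. Suppose that $x_0(m)\notin L$. By (1), the string $x_k(m)$ has a certificate and belongs to $L$. Descending from $k$ to $0$ gives $x_0(m)\in L$, a contradiction. The second claim now follows from (1). ∎

**Theorem 2.** *Let $L$ be NEXP-hard. Let $r$ be an efficient rate such that, for some $k$, we have $r^{(k)}(n)\le\log n$ for all large $n$. For every checker $V$ for $L$ there is an easy family in $L$ with*
$$s_V(\mathcal F_n)>2^{r(n)}\quad\text{for infinitely many } n.$$

*Proof.* Let $j\le k$ be the largest index such that $x_j(m)\in L$ for all sufficiently large $m$, say for all $m\ge m_0\ge2$. Such an index exists by Lemma 3. The sets
$$\mathcal F_n=\{x_j(m)\mid m_0\le m\le n,\ n_j(m)=n\}$$
form an easy family in $L$.

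If $j=k$, Lemma 3 gives $s_V(x_k(m))>2^m=2^{n_k}\ge2^{r(n_k)}$ for all large $m$. If $j<k$, then $x_{j+1}(m)\notin L$ for infinitely many $m$. For the large ones among them, (2) gives $s_V(x_j(m))>2^{n_{j+1}}\ge2^{r(n_j)}$.

Since $n_j(m)\ge m$, both cases yield infinitely many values $n=n_j(m)$. ∎

*Example 1.* For $d\ge3$, let $a_i=d+i$ for $0\le i<d$, and let $a_{i+d}=2^{a_i}$. This sequence is strictly increasing. Put $r(n)=0$ for $n<a_1$, and $r(n)=a_{i-1}$ for $a_i\le n<a_{i+1}$ with $i\ge1$. Then $r$ is an efficient rate, and $r^{(d)}(n)=a_{i-d}\le\log n$ for large $n$.

The resulting lower bound is $h(n)=2^{r(n)}=a_{i+d-1}$. Exponentiation advances $d$ places along the sequence, and $h$ advances $d-1$ places. In particular, $h(h(n))\ge a_{i+d+1}>2^n$. As $d$ grows, $h$ realizes an arbitrarily large fraction of one exponentiation.

**Corollary 1.** *No NEXP-hard set has an optimal proof system.*

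*Proof.* Let $V$ be a complete checker. Apply Theorem 2 with $k=2$ and $r(n)=\min\{n-1,\lceil\log n\rceil^2\}$ for $n\ge1$. Let $W$ accept $(x,0\pi)$ if $V$ accepts $(x,\pi)$, and accept $(x,1^n)$ if $x\in\mathcal F_n$. Then $W$ is a complete checker, and $|x|+s_W(x)$ is polynomial in $n$ for $x\in\mathcal F_n$. But $s_V(\mathcal F_n)>n^{\log n}$ infinitely often, so $V$ does not simulate $W$. ∎

### 3.3 Consequences for Certified Solving

The hard formulas are easy for a deterministic solver that need not produce certificates.

**Corollary 2.** *Let $V$ be a checker for true DQBFs, and let $r$ be as in Theorem 2. There are a constant $c$, a set $H\subseteq\mathcal D_3$ of true formulas, and a correct DQBF solver that runs in polynomial time on $H$, such that*
$$s_V(\Phi)>2^{r(\lfloor|\Phi|^{1/c}\rfloor)}\quad\text{for infinitely many }\Phi\in H.$$

*Proof.* Let $H$ be the union of the family constructed for Theorem 2. By our choice of reduction, the members of $\mathcal F_n$ lie in $\mathcal D_3$ and have length between $n$ and $n^c$ for some $c$. This gives the bound. Membership of $\Phi$ in $H$ can be tested in polynomial time by listing $\mathcal F_1,\dots,\mathcal F_{|\Phi|}$. The solver runs this test and falls back on any decision procedure if it fails. ∎

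*Remark 1.* The result covers validation by a SAT solver, as used in [23]. Fix any sound deterministic procedure for validating models. Let a certificate consist of a model and a unary number $t$, and accept it if validation succeeds within $t$ steps. This is a checker. So for the hard formulas, the size of *any* model plus the time to validate it is $\Omega(2^{r(n)})$. We do not determine which summand is large. A superpolynomial bound on the circuit size of models alone would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [11].

Next we consider how the answer depends on the number of variables without definitions.

**Corollary 3.** *Let $L_k$ be the set of true formulas in $\mathcal D_k$.*

1. *For $k\le1$, the set $L_k$ has an optimal proof system if and only if the set of propositional tautologies has one.*
2. *The set $L_2$ has an optimal proof system if and only if the set of true QBFs has one. It has one if $\mathrm{NP}=\mathrm{PSPACE}$.*
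3. *For $k\ge3$, the set $L_k$ has no optimal proof system.*

*Proof.* If a nonempty set reduces to a set with an optimal proof system, it has an optimal proof system itself [14]. The equivalences thus follow from the completeness results in Section 2. A nonempty set in NP has a polynomially bounded proof system, which is optimal. The last item is a case of Corollary 1. ∎

## 4 Limits of the Construction

Theorem 2 stops short of $2^{n^\varepsilon}$, and its proof does not say how to find $j$ and $m_0$. We show that every relativizing proof has both limitations.

For an oracle $A$, define $K^A$ like $K$, with machines that may query $A$. This set is $\mathrm{NEXP}^A$-complete. The proofs of Theorem 2 and Corollary 1 remain valid for $K^A$ when all algorithms may query $A$.

A *witness* for $y=(M,z,1^t)$ is the partial function that records the oracle queries and answers along an accepting path of at most $2^t$ steps. Thus $y\in K^A$ if and only if $A$ agrees with some witness for $y$. If $|y|\le n$, a witness mentions at most $2^n$ strings, each of length at most $2^n$.

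Let $W_1,W_2,\dots$ list all deterministic oracle machines. We say that $W_e$ *proves $y$ by stage $n$* if it accepts some pair $(y,\pi)$ with $|y|+|\pi|\le n$ within $n$ steps. This depends only on oracle strings of length at most $n$.

Both oracles store certificates. A *token of stage $n$* for $y$ is a string $\langle i,n,y,w\rangle$ with $i,n\ge 1$, $|y|\le n$ and $|w|=\lambda(n)$, where $\lambda$ is specified below. We use a tupling function for which its length exceeds $n+|w|$ and is $O(i+n+|w|)$. The *slot* $(i,n,y)$ is the set of all $2^{\lambda(n)}$ tokens with these first three components.

### 4.1 The Size of the Bound

Let $r$ be a rate such that, for every $k$, we have $r^{(k)}(n)\ge\log n$ for all large $n$. Put $\lambda(n)=2^{r(n)}$. We will either make $W_e$ unsound or issue tokens for everything it proves. The difficulty is that $W_e$ may prove statements about tokens that have yet to be issued. We therefore serve the machines on staggered deadlines.

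For $e,n\ge1$, let
$$\rho(n)=\min\{n'\mid r(n')\ge n\},\qquad d(e,n)=\rho^{(e)}(n)+e.$$
The function $\rho$ is nondecreasing and satisfies $\rho(n)>n$. Hence $d(e,n)$ exceeds both $e$ and $n$.

**Lemma 4.** *(a) If $e'<e$ and $d(e',n')\ge d(e,n)$, then tokens of stage $n'$ are longer than $2^n$.*

*(b) For each $e$, we have $5d(e,n)<\lambda(n)$ for all large $n$.*

*Proof.* (a) If $n'<\rho(n)$, then $d(e',n')\le\rho^{(e'+1)}(n)+e'<d(e,n)$. Hence $n'\ge\rho(n)$ and $\lambda(n')\ge2^n$.

(b) Let $n$ be large and $N=2^{r(n)-3}$. Each application of $r$ lowers a positive argument, so
$$r^{(e+1)}(N)\ge r^{(e+5)}(N)+4\ge\log N+4>r(n).$$
By monotonicity, $r^{(e)}(N)>n$. Since $\rho(u)\le v$ is equivalent to $u\le r(v)$, we get $\rho^{(e)}(n)\le N$. Thus $5d(e,n)\le5N+5e<8N=\lambda(n)$. ∎

A *state* is a pair $(p,\tau)$, where $\tau\in\mathbb N$ and $p$ is a partial function from strings to $\{0,1\}$, such that

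- $p$ is defined on all strings of length at most $\tau$, and on at most $2^{5\tau}$ strings in total;
- every string with value $1$ is a token for some $y$ that has a witness contained in $p$.

A state $(p',\tau')$ *extends* $(p,\tau)$ if $p'\supseteq p$ and $\tau'\ge\tau$. A state $(p,\tau)$ *refutes* $W_e$ if, for some $n$ with $2^n\le\tau$, the machine proves by stage $n$ a string that has no witness contained in $p$. In that case $W_e$ is unsound relative to every oracle that agrees with $p$.

A *commitment* is a triple $(e,b,\sigma)$, where $\sigma$ is a state, $b\ge1$, and the inequality of Lemma 4(b) holds for all $n\ge b$. A state $(p,\tau)$ *honors* the commitment if it extends $\sigma$ and has the following property. Whenever $n\ge b$, $d(e,n)\le\tau$, and $W_e$ proves $y$ by stage $n$, some token in the slot $(e,n,y)$ has value $1$.

A *plan* is a finite list of commitments with strictly increasing indices $e$. We require of each entry $(e,b,\sigma)$ that no extension of $\sigma$ honoring the earlier entries refutes $W_e$.

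**Lemma 5.** *If $(p,\tau)$ honors a plan, then so does some extension $(p',\tau+1)$. It can be chosen so that each new string with value $1$ lies in a slot $(e,n,y)$ with $e$ in the plan and $d(e,n)=\tau+1$.*

*Proof.* We use induction on the length of the plan. Call a slot $(e,n,y)$ *due* if the plan contains a commitment $(e,b,\sigma)$ with $n\ge b$, we have $d(e,n)=\tau+1$, and $W_e$ proves $y$ by stage $n$. This is determined by $p$, because $n\le\tau$. For the empty plan no slot is due.

Let $Z=p^{-1}(1)$. We claim that $y\in K^Z$ for every due slot $(e,n,y)$. Apply the induction hypothesis repeatedly to the part of the plan before $e$, starting from $(p,\tau)$. This gives an infinite chain of states, which determines an oracle $B$. None of these states refutes $W_e$, so $y\in K^B$.

Each element of $B\setminus Z$ lies in a slot $(e',n',y')$ with $e'<e$ and $d(e',n')\ge\tau+1=d(e,n)$. By Lemma 4(a), it is too long to occur in a witness for $y$. Hence $y\in K^Z$, as claimed.

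For each due slot $(e,n,y)$, add to $p$ a witness for $y$ that agrees with $Z$. Give value $0$ to all remaining strings of length $\tau+1$. So far no new string has value $1$.

There are at most $\tau^22^{\tau+1}$ due slots. Even after assigning one more string per due slot, the domain has size at most
$$2^{5\tau}+2^{\tau+1}+\tau^22^{\tau+1}(2^\tau+1)<2^{5(\tau+1)}.$$
By Lemma 4(b), each due slot has more than $2^{5(\tau+1)}$ elements. We can therefore give value $1$ to an unassigned token in each of them. The result is the required state. ∎

**Theorem 3.** *Let $r$ be a rate each of whose iterates is eventually at least $\log n$. There are an oracle $A$ and a complete checker $V$ for $K^A$ such that, for every checker $W$ for $K^A$, there is a constant $c$ with*
$$s_V(y)\le c\cdot2^{\,r((|y|+s_W(y)+2)^c)}\qquad\text{whenever } s_W(y)<\infty.$$

*Proof.* Start with the empty plan and the state with $\tau=0$ that maps the empty string to $0$. For $e=1,2,\dots$ proceed as follows, where $\sigma=(p,\tau)$ is the current state.

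If some extension of $\sigma$ honors the plan and refutes $W_e$, move to it. Otherwise append a commitment $(e,b,\sigma)$ with $b>\tau$ sufficiently large. The result is a plan, and $\sigma$ honors it because none of the new deadlines has been reached. In either case, finish the step by applying Lemma 5.

Let $A$ be the limit oracle. Let $V$ accept $(y,\pi)$ if $\pi$ is an accepting computation for $y$ relative to $A$, or if $\pi$ is a token for $y$ that belongs to $A$. By the definition of a state, $V$ is a complete checker for $K^A$.

If $W=W_e$ is a checker for $K^A$, it was never refuted, so a commitment $(e,b,\sigma)$ was made. For large $c$, the number $n=(|y|+s_W(y)+2)^c$ is at least $b$, and $W$ proves $y$ by stage $n$. Hence $A$ contains a token for $y$ of length $O(e+n+2^{r(n)})=O(2^{r(n)})$. ∎

For instance, let $r(n)=\lfloor2^{\sqrt{\log n}}\rfloor$ for large $n$. Every easy family has linear certificates for some checker, as in the proof of Corollary 1. So relative to $A$, all easy families have $V$-certificates of length $2^{n^{o(1)}}$. More generally, consider rates whose iterates are all eventually comparable with $\log n$. For efficient rates of this kind, Theorems 2 and 3 complement each other up to a polynomial change of the argument.

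### 4.2 Computing a Stronger Format

A *recursive jump operator* [13, 8] for $L$ is an algorithm that, given the program of any complete checker $V$ for $L$, outputs the program of a complete checker that $V$ does not simulate. We construct an oracle relative to which $K^A$ has none.

Put $\lambda(n)=n^4$, and suppose that one token in every slot has been *marked*. We call the first component of a token its *column*. A *schedule* is a set $S$ of triples $(i,e,n)$ with $1\le i,e\le n$, where $i$ is the column and $n$ the stage of the triple.

The oracle $A(S)$ contains the marked token of the slot $(i,n,y)$ if, for some $(i,e,n)\in S$, the machine $W_e$ proves $y$ by stage $n$ relative to $A(S)$. It contains nothing else. This is a well-founded recursion, since tokens of stage $n$ are longer than $n$. If two schedules have the same triples below stage $n$, their oracles agree on all tokens below stage $n$, and hence on all strings of length at most $n$.

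A schedule is *$n$-simple* if its triples of stage at least $n$ form a set $I\times\{n,n+1,\dots\}$ with $I\subseteq\{1,\dots,n\}^2$. It is then also $n'$-simple for all $n'\ge n$. There are at most $2^{n^3+n^2}$ such schedules.

**Lemma 6.** *The marks and a number $f_0$ can be chosen so that the following holds for all $n\ge f_0$. Let $T$ be $n$-simple, and let $S\supseteq T$ have the same triples as $T$ below stage $n$. If $|y|\le n$ and $y\in K^{A(T)}$, then $y\in K^{A(S)}$.*

*Proof.* Choose the marks independently and uniformly, and fix $n$, $T$ and $y$. If $y\in K^{A(T)}$, define a set $Q$ as follows. Start with the strings mentioned by the first witness for $y$ that agrees with $A(T)$. For each token in $Q\cap A(T)$, add the queries of the first computation that causes its inclusion in $A(T)$. Repeat until nothing changes.

A token of stage $m$ has length more than $m^4$ and adds at most $m$ strings of length at most $m$. By induction, a string of length at most $\ell$, where $\ell\ge1$, accounts for at most $\ell$ elements of $Q$. Thus $|Q|\le4^n$.

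Call $(n,T,y)$ *bad* if $y\in K^{A(T)}$ and $Q\setminus A(T)$ contains a marked token of stage at least $n$. The slot of such a token is disjoint from $A(T)$. Changing the marks of slots disjoint from $A(T)$ alters neither $A(T)$ nor $Q$. Conditioned on $A(T)$, these marks are therefore still uniform. So $(n,T,y)$ is bad with probability at most $4^n2^{-n^4}$. For large $f_0$,
$$\sum_{n\ge f_0}2^{n^3+n^2}\cdot2^{n+1}\cdot4^n\cdot2^{-n^4}<1.$$
Fix marks for which no $(n,T,y)$ with $n\ge f_0$ is bad.

We show by induction on length that $A(S)$ and $A(T)$ agree on $Q$. Unmarked strings belong to neither oracle, and the oracles agree below stage $n$. A marked token of stage at least $n$ in $Q$ belongs to $A(T)$. Its inclusion is caused by a triple of $T\subseteq S$ and a computation that queries only shorter strings of $Q$. So it also belongs to $A(S)$. In particular, $A(S)$ agrees with the witness for $y$. ∎

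**Theorem 4.** *There is an oracle $A$ relative to which the NEXP-complete set $K^A$ has no recursive jump operator.*

*Proof.* Fix the marks of Lemma 6. Let $V_j$ accept $(y,\pi)$ if $\pi$ is an accepting computation for $y$, or a token for $y$ in column $j$ that belongs to the oracle. Call a token for $y$ in an oracle $A$ *false* if $y\notin K^A$. If column $j$ of $A$ contains no false token, then $V_j$ is a complete checker for $K^A$.

A *condition* $(T,f,C)$ consists of a number $f\ge f_0$, an $f$-simple schedule $T$, and a finite set $C$ containing all columns of $T$. A schedule $S$ *complies* with it if $S\supseteq T$ and every triple in $S\setminus T$ has stage at least $f$ and a column outside $C$.

Starting from $(\emptyset,f_0,\emptyset)$, we build a sequence of conditions. Each new schedule complies with the previous condition, and $f$ and $C$ never shrink. The union $S^*$ of the schedules then complies with all conditions, and we put $A=A(S^*)$.

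We treat the oracle algorithms $J$ in turn. Let $(T,f,C)$ be the current condition, and pick $j\notin C$. Suppose first that $J^{A(S)}$ diverges on $V_j$ for all $S$ that comply with $(T,f,C\cup\{j\})$. Move to this condition. Then column $j$ stays empty, and $J$ fails on the complete checker $V_j$.

Otherwise $J^{A(S)}$ outputs an index $e$ for some such $S$. Choose $f'$ larger than $f$, $j$, $e$ and the running time. Add the triples of $S$ below stage $f'$ to $T$, add their columns to $C$, and replace $f$ by $f'$. We still have $j\notin C$, and $J$ now outputs $e$ for every complying schedule.

For $f\le n\le\infty$, let $T_n=T\cup\{(j,e,m)\mid f\le m<n\}$. Call $S$ *$n$-admissible* if $S\supseteq T_n$ and every triple in $S\setminus T_n$ has stage at least $f$ and a column outside $C\cup\{j\}$. There are two cases.

*Case 1: for no $n$ does an $n$-admissible schedule produce a false token in column $j$.* Move to $(T_\infty,f,C\cup\{j\})$. Then $S^*$ is $\infty$-admissible, so $V_j$ is a complete checker. Everything that $W_e$ proves by a stage $n\ge f$ has a $V_j$-certificate of length $O(n^4)$. Thus, if $W_e$ is a checker, $V_j$ simulates it.

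*Case 2: some $n$-admissible schedule produces such a token.* Among all $n$ and all $n$-admissible $S$, choose a false token of $A(S)$ in a slot $(j,m,y)$ with $m$ least. Let $T'$ consist of $T$ and the triples of $S$ below stage $m$. This schedule is $m$-simple, so Lemma 6 gives $y\notin K^{A(T')}$. Yet $W_e$ proves $y$ by stage $m$ relative to $A(S)$, and hence relative to $A(T')$.

Move to $(T',2^m,C')$, where $C'$ consists of $C$, $j$ and the columns of $T'$. The final oracle agrees with $A(T')$ up to length $2^m$, so $W_e$ is unsound. Moreover, $S^*$ is $m$-admissible, so all tokens in column $j$ of $A$ have stage below $m$. By the minimality of $m$, none of them is false. Hence $V_j$ is a complete checker.

In both cases $J$ fails on $V_j$. ∎

## 5 Related Work

Proof systems for DQBF have mostly been designed for refutations. Examples are the expansion calculus [1] to which the clauses of Pedant are related in [23], and the extension and RAT systems studied by Chew and Peitl [4]. Messner's theorem and Corollary 1 together show that neither answer of a DQBF solver has an optimal format.

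The study of optimal proof systems goes back to Krajíček and Pudlák [18], and efficiently generated hard sequences are examined by Chen, Flum and Müller [3]. The closest earlier result is Messner's [20]. It gives, for every non-polynomial time-constructible $t$, a set in $\mathrm{coNTIME}(t)$ without an optimal proof system. His argument relies on the set being able to express the absence of short proofs.

Egidy and Glaßer [9] construct an oracle relative to which no set outside nondeterministic quasi-polynomial time has an optimal proof system. For NEXP-hard sets, we obtain this conclusion without an oracle and relative to every oracle. Uniformity of the checker is essential, since optimal systems exist when a little advice is allowed [6, 2].

Our lower bound borrows two ideas. Certifying a statement by proving that an exponentially long proof exists is the idea behind Krajíček's implicit proofs [17]. He combined it with diagonalization to show that one of three conjectures, among them the non-optimality of propositional proof systems, must hold [16].

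The second idea is to chain speed-ups until complementation becomes affordable, as in the nondeterministic time hierarchy [5, 25]. In our setting every instance of the family must be true, which is why the chain has constant length. Chains of constant length also occur in separations of probabilistic classes [12], and fractional exponentials occur in circuit lower bounds [21].

Khaniki [13] asked whether non-optimality for tautologies implies the existence of a recursive jump operator. Egidy [8] gave an oracle against this implication and showed that Messner's sets do have such operators. Theorem 4 separates the two notions for a set whose non-optimality holds relative to every oracle. Both of our oracle constructions follow the established pattern of making a machine unsound or else exploiting its soundness, with short code words as proofs (see, for example, [9]).

## 6 Conclusion

We showed that every format for certifying true DQBFs is superpolynomially outperformed by some solver on infinitely many formulas, even when all but three existential variables are defined. More generally, no NEXP-hard set has an optimal proof system.

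The hard formulas depend on the checker and are built by self-reference. They say nothing about the cost of certification on benchmark instances, and it would be valuable to find a natural hard family for Skolem circuits with DRAT validation. Reaching $2^{n^\varepsilon}$ for all checkers, or computing a stronger format from a given one, will require non-relativizing methods.

Our checkers are also charged for the time of their SAT calls. Extending the result to checkers with a free SAT oracle would separate NEXP from $\Sigma_2^p$. Finally, we do not know whether sets complete for nondeterministic quasi-polynomial time have optimal proof systems.
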